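# Dependence Factor Models: Minimax Rates for Factors Hidden from the Marginal Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common factor can change the dependence among the $N$ series of a panel while leaving the distribution of each series fixed. We determine how accurately such factors can be estimated from $T$ periods. Given the factors, the cross sections are assumed to be independent over time and to satisfy a Poincaré inequality. No sparsity or network structure is imposed. Suppose the factors move the joint cumulants of order at most $k$, with a common strength $\kappa\le N$. We show that the minimax mean squared error has order
$$\frac1\kappa+\frac{N^k}{T\kappa^2}$$
for every fixed $k\ge2$. This holds when the displayed quantity tends to zero, $T$ is polynomial in $N$, and $\kappa\ge N^\delta$ and $T\gtrsim\max\{N,N^{k-2+\delta}\}$ for some $\delta>0$. A polynomial-time estimator attains the rate. It recovers the factors up to an affine map if they enter the cumulants linearly, and up to a smooth bi-Lipschitz map if they enter sufficiently smoothly. In particular, when $T\asymp N$, factors that are pervasive in the second cumulants are estimable at the $\sqrt N$-rate. Factors that are pervasive only in triples of series admit no uniformly consistent estimator.

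## 1 Introduction

Whether a factor is weak depends on where one looks for it. Principal component analysis (PCA) looks at the conditional mean (Bai, 2003), and quantile factor analysis looks at one conditional quantile (Chen, Dolado and Gonzalo, 2021). The universal factor model (UFM) of Chen and Feng (2025) pools the quantile levels. When $T\asymp N$, their estimator attains the $\sqrt N$-rate for factors whose effect, integrated over quantile levels, is pervasive. Their work raises the question of when a factor is *inherently* weak, so that no choice of moments or quantiles can recover it.

Marginal distributions cannot settle this question. For illustration, let the cross section $Y_t=(Y_{1t},\dots,Y_{Nt})'$ satisfy
$$Y_t\mid f_t\sim\mathcal N(0,I_N+f_t\Gamma),\qquad |f_t|\le1. \tag{1.1}$$
Here $\Gamma$ is an unknown symmetric matrix with zero diagonal, operator norm at most $1/2$, and $\sum_{i,j}\Gamma_{ij}^2\asymp N$. Every series is standard normal in every period, so the factor has no effect at any quantile. Yet it moves the variances of a positive fraction of the portfolios formed from the eigenvectors of $\Gamma$. Giglio, Xiu and Zhang (2025) argue that strength in the mean is a property of the test assets. The example shows that the same is true of strength across all quantiles.

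Finding the right portfolios looks hopeless, since $\Gamma$ has about as many entries as a square panel has observations. A factor may also hide deeper, leaving all pairs of series unchanged and acting only on triples.

This paper measures strength by the joint cumulants of order at most $k$ and obtains three results.

First, we construct an estimator, *cumulant factor analysis* (CFA), with mean squared error of order
$$\eta_{NT}^2:=\frac1\kappa+\frac{N^k}{T\kappa^2}. \tag{1.2}$$
The conditions are those of the abstract, stated in full as Assumptions 1 to 3. The data need not be Gaussian. The lower-order cumulants, including the mean, may themselves depend on the factors in an unknown smooth way. CFA removes them recursively, period by period, at no cost in the rate.

Second, we prove that no estimator improves on (1.2) over the same class of models, for any $k\ge2$. The first term is the error of an observer who knows the loadings. The second is the cost of not knowing them. For pervasive factors, meaning $\kappa\asymp N$, the $\sqrt N$-rate is uniformly attainable exactly when $T\gtrsim N^{k-1}$.

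Third, these bounds answer the opening question for $T\asymp N$, in the minimax sense. The second term of (1.2) then vanishes only if $\kappa\gg N^{(k-1)/2}$, while weak cross-sectional dependence caps $\kappa$ at order $N$. Thus $k=2$ is the last order that can be used without restricting the loadings. The factor in (1.1) is estimable at the $\sqrt N$-rate. In contrast, some factors acting on triples are $\sqrt N$-estimable with known loadings and cannot be estimated consistently otherwise.

The paper belongs to the literature on weak factors, which has concentrated on the mean (Onatski, 2012; Bai and Ng, 2023; Fan, Yan and Zheng, 2024). Feng (2023) treats nonlinear mean factors. Liu (2026) allows dependent errors in quantile factor models and quantifies what the dependence costs. Here the dependence carries the signal.

The closest result we know is that of Kammoun and Couillet (2023), who show that kernels with no linear term separate high-dimensional Gaussian classes through their covariance matrices. For $k=2$ our estimator uses the same squared inner product. Their analysis does not cover continuous factors, non-Gaussian data with latent means, higher orders, or minimax lower bounds. Expression (1.2) has the form of the singular subspace rate of Cai and Zhang (2018) for a matrix with $N^k$ rows and independent noise entries. Neither of our bounds follows from theirs, since a period supplies only $N$ observations.

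Several tools are borrowed. Wick, or Appell, polynomials are classical (Avram and Taqqu, 1987). Bounding their variance by iterating a Poincaré inequality follows Kothari, Steinhardt and Steurer (2018) and Liu and Li (2022). Deleting the diagonal of a Gram matrix is standard (Abbe, Fan and Wang, 2022). Our blockwise sample splitting is modeled on that of Chen and Feng.

Section 2 gives the model. Section 3 presents the estimator and its rate. Section 4 gives the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

## 2 The Model

We condition on the factors $f_1,\dots,f_T\in\mathbb R^r$ throughout. The integers $r$ and $k$ are fixed and $N\to\infty$. The symbol $|\cdot|$ denotes the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ the operator norm, and $\|\cdot\|_p$ the $L^p$ norm. Positive constants $c$ and $C$ do not depend on $N$ or $T$.

The researcher chooses a feature map $\phi:\mathbb R\to\mathbb R^{d_0}$, with $d_0$ fixed, and forms
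$$X_t=(\phi(Y_{1t})',\dots,\phi(Y_{Nt})')'\in\mathbb R^d,\qquad d=d_0N.$$
The simplest choice is $\phi(y)=y$. Smoothed indicators at several thresholds let the analysis use different parts of each distribution.

**Assumption 1.** The vectors $X_1,\dots,X_T$ are independent, $|\mathbb EX_t|^2\le CN$, and
$$\operatorname{Var}\varphi(X_t)\le C\,\mathbb E|\nabla\varphi(X_t)|^2$$
for every $t$ and every continuously differentiable $\varphi$.

For linear $\varphi$, this is the usual bound on the eigenvalues of the idiosyncratic covariance matrix. The full inequality holds whenever $X_t$ is a function, with bounded Lipschitz constant, of any number of independent standard normal or uniform shocks.

### 2.1 The Strength of Factors at Order $k$

Let $K_{j,t}\in(\mathbb R^d)^{\otimes j}$ be the $j$-th cumulant tensor of $X_t$. Thus $K_{1,t}$ is the mean and $K_{2,t}$ is the covariance matrix. Stack the first $k$ into one vector,
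$$K_t=(K_{1,t},\dots,K_{k,t}).$$
Each entry depends on the joint law of at most $k$ series. Although $K_t$ has order $N^k$ entries, Assumption 1 forces $|K_t|^2\le CN$ (Lemma B.1). Strength $N$ is therefore the largest possible at every order.

Divide the periods into $k+1$ consecutive blocks $\mathcal T_1,\dots,\mathcal T_{k+1}$ whose sizes differ by at most one.

**Assumption 2.** There are an unknown function $K(\cdot)$ and a number $\kappa\in[1,N]$ such that $K_t=K(f_t)$, and one of the following holds.

* **(L)** $K(f)=K^0+\Lambda f$, and the eigenvalues of $\Lambda'\Lambda/\kappa$ lie in $[c,C]$. Also $|f_t|\le C$, and $T^{-1}\sum_{t\in\mathcal T_a}(1,f_t')'(1,f_t')\succeq cI$ for each block.
* **(S)** The factors lie in a fixed closed cube $\mathcal F$. For an integer $\gamma\ge2r$, the partial derivatives of $K$ of orders $1,\dots,\gamma$ are continuous with norm at most $C\sqrt\kappa$, and
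$$|K(f)-K(\tilde f)|^2\ge c\kappa|f-\tilde f|^2\qquad(f,\tilde f\in\mathcal F).$$
Each block has at least $cTh^r$ factor values in every axis-parallel subcube of side $h\ge N^{-1/\gamma}$.

We call $\kappa$ the *strength at order $k$*. The last condition in (S) holds with probability approaching one if $T\gtrsim N$ and the factors are i.i.d. with a density bounded away from zero on $\mathcal F$. Cumulants of order above $k$ need not have any factor structure.

**Assumption 3.** For a fixed $\delta\in(0,1]$, $\kappa\ge N^\delta$ and $c\max\{N,N^{k-2+\delta}\}\le T\le N^C$.

For $k\le2$, this permits $T\asymp N$. Model (1.1), with a nondegenerate factor path, satisfies (L) with $k=2$ and $\kappa\asymp N$.

### 2.2 Comparison with the UFM

Consider a UFM $Z_{it}=\lambda_i(U_{it})'f_t$ with uniform ranks $U_{it}$ and $f_t\in\mathcal F$.

**Proposition 2.1.** *Suppose the $\lambda_i$ are uniformly bounded and uniformly Lipschitz on $[0,1]$, each $\lambda_i(\cdot)'f$ with $f\in\mathcal F$ has slope at least $c$, and $N^{-1}\sum_i\int_0^1\lambda_i\lambda_i'\succeq cI$. There is a fixed $k_0$ such that Assumption 1 and the conditions on $K(\cdot)$ in (S) hold, with $\kappa=N$ and any $\gamma$, in both of the following cases.*

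*(i) $Y_t=Z_t$, the ranks are independent over time with Gaussian copulas whose correlation matrices have bounded operator norm, $\phi(y)=(y,\dots,y^{k_0})'$, and $k=1$.*

*(ii) $Y_t=\Psi Z_t$ for an unknown matrix with $\|\Psi\|+\|\Psi^{-1}\|\le C$, the ranks are independent, $\phi(y)=y$, and $k=k_0$.*

Case (ii) covers portfolios of unobserved assets and shocks propagated through an unknown network. Such mixing generally destroys the linear quantile structure. It preserves strength at order $k$ up to constants, because it multiplies the $j$-th cumulant by $\Psi^{\otimes j}$.

Inside their own model, Chen and Feng obtain conclusions that we do not, namely recovery up to a linear map and asymptotic normality.

## 3 The Estimator

### 3.1 Removing the Lower-Order Cumulants

Applying PCA to $X_t^{\otimes k}$ does not isolate the $k$-th cumulant. Even for centered data, $X_t^{\otimes3}$ contains the noise term $K_{2,t}\otimes X_t$. This term can have variance of order $N$ in order $N$ directions, each as large as a pervasive signal. It must be subtracted, but $K_{2,t}$ is unknown and changes with $t$.

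For symmetric tensors $a$ and $b$, write $ab$ for their symmetrized tensor product. This product is commutative and associative, and $|ab|\le|a||b|$. Define the Bell polynomials $\mathsf B_j$ by the formal identity
$$\exp\Big(\sum_{l\ge1}a_lz^l/l!\Big)=\sum_{j\ge0}\mathsf B_j(a_1,\dots,a_j)z^j/j!.$$
Given orthogonal projections $P_j$ on the symmetric $j$-tensors, define recursively
$$W_{1,t}=X_t,\qquad \hat K_{j,t}=P_jW_{j,t},\qquad W_{j,t}=\mathsf B_j(X_t-\hat K_{1,t},-\hat K_{2,t},\dots,-\hat K_{j-1,t},0). \tag{3.1}$$
With $\hat\xi_t=X_t-\hat K_{1,t}$, the first cases are $W_{2,t}=\hat\xi_t^2$ and $W_{3,t}=\hat\xi_t^3-3\hat\xi_t\hat K_{2,t}$.

The tensor $W_{j,t}$ is a noisy measurement of $K_{j,t}$. A low-rank projection learned from other periods removes most of the noise, and the result is used at the next order.

### 3.2 Sample Splitting

Let $m=\lceil N^\varepsilon\rceil$ for a small fixed $\varepsilon>0$. Let $q$ be a fixed integer and $J=I_T-\mathbf 1\mathbf 1'/T$.

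**Algorithm 1 (Cumulant Factor Analysis).**

1. For each pair of distinct blocks $\{a,b\}$, label the other blocks $\mathcal I_1,\dots,\mathcal I_{k-1}$.
   * For $j=1,\dots,k-1$ in turn, compute $W_{j,t}$ for $t\in\mathcal I_j$. Let $P_j$ project onto the $m$ leading left singular vectors of the matrix with these columns.
   * Compute $W_t^{ab}=(W_{1,t},\dots,W_{k,t})$ for $t\in\mathcal T_a\cup\mathcal T_b$.
2. Form the $T\times T$ matrix $\hat G$ with zero diagonal and $\hat G_{st}=\langle W_s^{ab},W_t^{ab}\rangle$, where $a$ and $b$ are the blocks of $s$ and $t$. If both lie in block $a$, take $b$ to be the cyclically next block.
3. Let $\hat\sigma_1\ge\hat\sigma_2\ge\cdots$ be the eigenvalues of $J\hat GJ$, with orthonormal eigenvectors $\hat v_l$. Output
$$\hat f_t=\sqrt T\,(\hat\sigma_l\hat v_{l,t}/\hat\sigma_1)_{l=1,\dots,q}.$$

Every part of $\hat G$ estimates inner products of the same vectors $K_t$, so no rotations need to be aligned across subsamples. The algorithm uses only tensor products and spectral decompositions, and its cost is polynomial for fixed $k$. It does not require knowledge of $\kappa$.

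### 3.3 Rate of Convergence

Let $\bar K=T^{-1}\sum_tK_t$ and $G_{st}=\langle K_s-\bar K,K_t-\bar K\rangle$. Our first theorem uses only two properties of the cumulants:
$$\frac1T\sum_t|K_t-\bar K|^2\le C\kappa,\qquad \max_{t,a}\ \min_{w}\Big\{T|w|^2+\Big|K_t-\sum_{s\in\mathcal T_a}w_sK_s\Big|^2\Big\}\le m. \tag{3.2}$$
The second says that each period's cumulants are close to a diversified combination of those in any block.

**Theorem 3.1.** *There is an $\varepsilon_0>0$, depending only on $k$ and $\delta$, such that the following holds for every $\varepsilon\in(0,\varepsilon_0]$. Under Assumptions 1 and 3 and condition (3.2),*
$$\|J\hat GJ-G\|=O_p\big(T\sqrt\kappa+\sqrt{TN^k}\big).$$

**Theorem 3.2.** *Let Assumptions 1 to 3 hold, let $0<\varepsilon\le\varepsilon_0$, and suppose $\eta_{NT}\to0$. Under (L), take $q=r$. Under (S), suppose $\gamma>r/(2\varepsilon)$ and take any sufficiently large fixed $q$. Then there is a random map $H$ such that*
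$$\frac1T\sum_{t=1}^T|\hat f_t-H(f_t)|^2=O_p\Big(\frac1\kappa+\frac{N^k}{T\kappa^2}\Big)$$
*and, with probability approaching one,*
$$c|f-\tilde f|\le|H(f)-H(\tilde f)|\le C|f-\tilde f|\quad\text{for all }f,\tilde f.$$
*Under (L), $H$ is affine. Under (S), its derivatives of orders $1,\dots,\gamma$ are bounded by a constant on the same event. All bounds are uniform over models with the same constants in the assumptions.*

The map $H$ plays the role of the rotation matrix in PCA. Some nonlinear ambiguity is unavoidable under (S), because a smooth reparameterization of the factors can be absorbed into $K(\cdot)$.

**Remark 3.1.** Under (L), Weyl's inequality and Theorem 3.1 show that $\hat\sigma_r/\hat\sigma_1$ stays away from zero in probability, while $\hat\sigma_{r+1}/\hat\sigma_1=O_p(\eta_{NT})$. Hence the number of $l$ with $\hat\sigma_l/\hat\sigma_1>c_N$ is consistent for $r$ whenever $c_N\to0$ and $\eta_{NT}/c_N\to0$.

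## 4 The Limits of Factor Estimation

In this section $\phi(y)=y$. An estimator is any function of the whole panel that returns vectors $\hat f_1,\dots,\hat f_T$ of any common dimension. To allow every normalization permitted in Theorem 3.2, fix $c_0>0$ and define
$$\mathcal L=\inf_H\frac1T\sum_t|\hat f_t-H(f_t)|^2,$$
where the infimum is over all maps satisfying $|H(f)-H(\tilde f)|\ge c_0|f-\tilde f|$.

**Theorem 4.1.** *Let $k\ge2$, $1\le\kappa\le N$ and $T\ge cN$. Consider the models satisfying Assumption 1 and (L) with $r=2$, with suitable fixed constants. There is a $c_*>0$ such that, for all large $N$,*
$$\inf_{\text{estimators}}\ \sup_{\text{models}}\ \Pr\big(\mathcal L\ge c_*\min\{1,\eta_{NT}^2\}\big)\ge c_*.$$
*The same holds for the models satisfying Assumption 1 and (S) with $r=1$ and any fixed $\gamma\ge2$.*

Theorems 3.2 and 4.1 match up to constants. The next result describes the factors that are out of reach.

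**Theorem 4.2.** *Let $k\ge3$ and $cN\le T\le CN^{k-2}$. There is a family of models satisfying Assumption 1 and (L), with $r=1$, $f_t\in\{-1,1\}$ and $\kappa=N$, such that:*

*(i) every set of fewer than $k$ series has the same joint law in all periods;*

*(ii) given the loadings, each $f_t$ has an unbiased estimator with variance $O(1/N)$;*

*(iii) without the loadings, for all large $N$ every estimator has $\Pr(\mathcal L\ge c_*)\ge c_*$ under some member of the family.*

The proof reveals all factor values but one, as Ndaoud (2022) does for Gaussian mixtures. It then asks how far one cross section can move the posterior distribution of the loadings. A transportation inequality shows that the movement is too small for the other periods to detect. Polyanskiy and Wu (2016) combine transportation and information inequalities in a related way.

## 5 Conclusion

For weakly dependent cross sections with unrestricted loadings, the minimax accuracy of factor estimation depends on the strength of the factor, the order of the cumulants it moves, and the length of the panel. When $T\asymp N$, covariances of the features reveal factors that every marginal quantile misses, and pervasive ones are recovered at the $\sqrt N$-rate. Each further order multiplies the required length of the panel by $N$.

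The lower bounds are worst-case statements, so sparsity or a known network may permit better rates. We have not treated serial dependence, factors of unequal orders of strength, data-driven choice of $k$, or limiting distributions.

## Appendix A. Proof of Proposition 2.1

For $f\ne\tilde f$, put $h=|\tilde f-f|$, $Q_i=\lambda_i'f$ and $w_i=\lambda_i'(\tilde f-f)/h$. The difference between the $l$-th moments of unit $i$ at $\tilde f$ and at $f$ is $h\,M_l(Q_i,w_i,h)$, where
$$M_l(Q,w,h)=\int_0^1\!\!\int_0^1 l\,\{Q(u)+zhw(u)\}^{l-1}w(u)\,du\,dz.$$
The $w_i$ are bounded and $\sum_i\int w_i^2\ge cN$. Hence a fixed fraction of units have $\int w_i^2\ge c/2$. By the Arzelà–Ascoli theorem, their triples $(Q_i,w_i,h)$ lie in a fixed compact set on which $h\ge0$, $\int w^2\ge c/2$, and both $Q$ and $Q+hw$ have slope at least $c$.

The continuous functions $M_l$ have no common zero on this set. At a common zero with $h>0$, the bounded quantile functions $Q$ and $Q+hw$ would have the same moments, forcing $w=0$. With $h=0$, $w$ would be orthogonal to all polynomials in $Q$, and these are dense in $C[0,1]$.

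By compactness, $\sum_{l\le k_0}M_l^2$ is bounded away from zero for some $k_0$. This gives the lower bound on $|K(f)-K(\tilde f)|$ in case (i).

The first $k_0$ moments and the first $k_0$ cumulants are polynomial functions of each other, so they are bi-Lipschitz equivalent on bounded sets. In case (ii), the cumulant tensors of $Z_t$ are diagonal, and $\Psi^{\otimes j}$ has singular values bounded away from zero and infinity. The lower bound follows there too.

The derivative bounds hold because each marginal moment and cumulant of $Z_t$ is a polynomial in $f$ with bounded coefficients. Finally, $|\mathbb EX_t|^2\le CN$, and $X_t$ is a Lipschitz image of independent normal or uniform variables. This gives Assumption 1. ∎

## Appendix B. Proof of Theorem 3.1

The generating function of the Bell polynomials gives
$$\mathsf B_j(a+\tilde a)=\sum_{l=0}^j\binom jl\mathsf B_l(a)\mathsf B_{j-l}(\tilde a). \tag{B.1}$$
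It also shows that $\mathsf B_j(a)-a_j$ is a linear combination of products of at least two of $a_1,\dots,a_{j-1}$, with total order $j$. Define the Wick tensors by $A_{0,t}=1$ and
$$A_{j,t}=\mathsf B_j(X_t-K_{1,t},-K_{2,t},\dots,-K_{j,t}).$$

A Poincaré inequality implies finite moments of all orders (Gromov and Milman, 1983). Since $\mathbb EX_t^{\otimes l}=\mathsf B_l(K_{1,t},\dots,K_{l,t})$, identity (B.1) gives $\mathbb EA_{j,t}=\mathsf B_j(0)=0$ for $j\ge1$.

Write $B[u]$ for the contraction of a symmetric tensor $B$ with a tensor $u$ of lower order. Differentiating with respect to $X_t$ gives
$$\nabla\langle B,A_{j,t}\rangle=jB[A_{j-1,t}].$$

**Lemma B.1.** *Under Assumption 1, the following hold for $j\le k$ and $p\ge2$.*

*(i) For every nonrandom linear map $L$, $\big\||LA_{j,t}|\big\|_p\le C_p|L|$.*

*(ii) If $u$ has order $l$ with $1\le l<j$, then $|K_{j,t}[u]|\le C|u|$. Moreover, $|K_{j,t}|^2\le CN$.*

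*Proof.* We omit $t$. Let $\varphi$ be centered and let $p\ge4$ be a power of two. Apply the Poincaré inequality to $\varphi^{p/2}$, use Hölder's inequality, and divide by $\|\varphi\|_p^{p-2}$. This gives
$$\|\varphi\|_p^2\le\|\varphi\|_{p/2}^2+Cp^2\big\||\nabla\varphi|\big\|_p^2.$$
By iteration, for every power of two $p\ge2$ and every smooth $\varphi$ of polynomial growth,
$$\|\varphi-\mathbb E\varphi\|_p\le C_p\big\||\nabla\varphi|\big\|_p. \tag{B.2}$$

It suffices to prove (i) for such $p$. The claim is trivial for $j=0$. If it holds for $j-1$, then (B.2) and the gradient formula give $\|\langle B,A_j\rangle\|_p\le C_p|B|$. Apply this to each row of $L$ and use the triangle inequality in $L^{p/2}$.

For (ii), let $\psi$ be the formal cumulant generating function. The generating function of the $A_l$ is $\exp(x'X-\psi(x))$, so
$$\sum_{l,l'\ge0}\frac{\mathbb E\langle A_l,x^{\otimes l}\rangle\langle A_{l'},y^{\otimes l'}\rangle}{l!\,l'!}=e^{\psi(x+y)-\psi(x)-\psi(y)}=\exp\Big(\sum_{a,b\ge1}\frac{\langle K_{a+b},x^{\otimes a}\otimes y^{\otimes b}\rangle}{a!\,b!}\Big).$$
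Let $K^{(a,b)}$ denote $K_{a+b}$ arranged as a $d^a\times d^b$ matrix. Compare terms of bidegree $(l,l')$, with $l,l'\ge1$. The matrix $\mathbb E[A_lA_{l'}']-K^{(l,l')}$ is a fixed linear combination of Kronecker products of matrices $K^{(a,b)}$, symmetrized on each side, with $a,b\ge1$ and $a+b<l+l'$.

By (i) and the Cauchy–Schwarz inequality, $\|\mathbb E[A_lA_{l'}']\|\le C$. Operator norms multiply under Kronecker products, and symmetrization does not increase them. Induction on $l+l'$ therefore gives $\|K^{(l,l')}\|\le C$.

For $j\ge2$, the matrix $K^{(1,j-1)}$ has $d$ rows, so $|K_j|^2\le Cd$. For $j=1$, the norm bound is assumed. ∎

A bold letter denotes the matrix with the corresponding columns, and $\operatorname{off}(\cdot)$ sets the diagonal to zero.

**Lemma B.2.** *Let $(U_t,V_t)$, $t\le n$, be independent pairs of random vectors, and let $\sigma=\max_t\sup_{|x|=1}\|\langle x,V_t\rangle\|_{12}$. With an absolute constant $C$,*
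$$\mathbb E\|\mathbf V\|\le C\big\|\max_t|V_t|\big\|_2+C\sigma\sqrt n, \tag{B.3}$$
$$\mathbb E\|\operatorname{off}(\mathbf U'\mathbf V)\|\le C\Big\|\max_t\Big(\sum_{s\ne t}\langle U_s,V_t\rangle^2\Big)^{1/2}\Big\|_2+C\sigma\sqrt n\,\mathbb E\|\mathbf U\|. \tag{B.4}$$

*Proof.* We use Theorem 2.1 of Guédon, Litvak, Pajor and Tomczak-Jaegermann (2017). In their notation, take $p=12$, $\sigma=3$, $\lambda=4$, $\tau=1$, $k=N=n$ and $t=\sqrt n$. For independent vectors of any dimension and all large $n$, it gives
$$\|\mathbf V\|\le C(\max_t|V_t|+\sigma\sqrt n)$$
with probability at least $1-Cn^{-2}$. On the exceptional event, and for small $n$, use $\|\mathbf V\|\le\sqrt n\max_t|V_t|$ and the Cauchy–Schwarz inequality. This proves (B.3).

Let $\Pi_I$ be the coordinate projection onto a uniformly random subset $I\subset\{1,\dots,n\}$. Then
$$\operatorname{off}(\mathbf U'\mathbf V)=4\,\mathbb E_I[\Pi_I\mathbf U'\mathbf V\Pi_{I^c}].$$
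Fix $I$ and condition on the pairs indexed by $I$. The columns of the matrix in brackets are independent, and their unit linear combinations of coordinates have $L^{12}$ norm at most $\sigma\|\Pi_I\mathbf U'\|$. Apply (B.3) conditionally, then Jensen's inequality. ∎

Write $\zeta\prec z$ if $\|\zeta\|_p\le C_pm^bz$ for every $p$, where $b$ depends only on $k$. The value of $b$ may increase finitely many times below. This relation is preserved by a bounded number of sums and products. It is also preserved by maxima over at most $T^2$ terms, because $T^{2/p}\le m$ for large $p$.

Put $\beta_l=1+\sqrt{N^l/T}$ and $R_{j,t}=W_{j,t}-K_{j,t}-A_{j,t}$.

**Lemma B.3.** *Let Assumptions 1 and 3 hold and let $j\le k$. Suppose $P_1,\dots,P_{j-1}$ are nonrandom, have rank at most $m$, and satisfy*
$$\max_t|(I-P_l)K_{l,t}|\prec\beta_l. \tag{B.5}$$
*Then, uniformly in $s$, $t$ and nonrandom unit tensors $B$,*
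$$|R_{j,t}|\prec N^{(j-1)/2},\qquad\langle B,R_{j,t}\rangle\prec\beta_{j-1},\qquad\langle K_{j,s},R_{j,t}\rangle\prec\beta_{j-1}. \tag{B.6}$$

The third bound is smaller by a factor $\sqrt N$ than what the second would give. This gain keeps powers of $m$ out of the final rate.

*Proof.* We omit $t$ and use induction on $j$, starting from $R_1=0$. For $l<j$, let
$$\Delta_l:=K_l-\hat K_l=(I-P_l)K_l-P_l(A_l+R_l).$$
Expand the last term in an orthonormal basis of the range of $P_l$. Lemma B.1(i), (B.5) and the induction hypothesis give $|\Delta_l|\prec\beta_l$.

The arguments of $\mathsf B_j$ in $W_j$ and in $A_j$ differ by $(\Delta_1,\dots,\Delta_{j-1},K_j)$. Hence (B.1) yields
$$R_j=\sum_{l=1}^{j-1}\binom jlD_lA_{j-l}+D^\circ,$$
where $D_l=\mathsf B_l(\Delta_1,\dots,\Delta_l)$ and $D^\circ=\mathsf B_j(\Delta_1,\dots,\Delta_{j-1},0)$.

Assumption 3 gives $\beta_l\le C$ for $l\le\max\{1,k-2\}$. So each monomial above contains at most one factor $\Delta_l$ whose $\beta_l$ is unbounded. It follows that $|D_l|\prec\beta_l$ and $|D^\circ|\prec\beta_{j-1}$.

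The first bound in (B.6) follows from $|A_{j-l}|\prec N^{(j-l)/2}$ and $\beta_l\le CN^{(l-1)/2}$.

For the second, we may take $B$ symmetric. Then $|\langle B,D_lA_{j-l}\rangle|\le|D_l|\,|B[A_{j-l}]|$, and $|B[A_{j-l}]|\prec1$ by Lemma B.1(i). Also $|\langle B,D^\circ\rangle|\le|D^\circ|$.

For the third, note that $\Delta_i$ lies in the span of $K_i$ and the range of $P_i$. Therefore $D_l$ lies in a nonrandom space of dimension at most $Cm^l$. If $(u_\nu)$ is an orthonormal basis of that space, both parts of Lemma B.1 give
$$|\langle K_{j,s},D_lA_{j-l}\rangle|\le|D_l|\sum_\nu|\langle K_{j,s}[u_\nu],A_{j-l}\rangle|\prec\beta_l.$$
Each monomial of $D^\circ$ is a product of two tensors of positive order. By Lemma B.1(ii), its inner product with $K_{j,s}$ is at most a constant times the product of the norms of its factors. This is $\prec\beta_{j-1}$. ∎

**Lemma B.4.** *Under Assumptions 1 and 3 and (3.2), there is a $b$ depending only on $k$ such that, with probability approaching one, all projections in Algorithm 1 satisfy $\max_t|(I-P_j)K_{j,t}|\le Cm^b\beta_j$.*

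*Proof.* Fix a pair of blocks and use induction on $j$. Condition on $\mathcal I_1,\dots,\mathcal I_{j-1}$, on the event that the earlier projections satisfy the bound. On $\mathcal I_j$, write $\mathbf W_j=\mathbf K_j+\mathbf E_j$. The columns $A_{j,t}+R_{j,t}$ of $\mathbf E_j$ are conditionally independent. By (B.3), (B.6) and Lemma B.1,
$$\mathbb E\|\mathbf E_j\|\le Cm^b(N^{j/2}+\sqrt T\beta_{j-1})\le Cm^b\sqrt T\beta_j.$$
Markov's inequality gives $\|\mathbf E_j\|\le m^{b+1}\sqrt T\beta_j$ with probability approaching one.

Restrict the second condition in (3.2) to order $j$ and solve the ridge problem. This gives
$$K_{j,t}'(I+\mathbf K_j\mathbf K_j'/T)^{-1}K_{j,t}\le m.$$
Sum over $t\in\mathcal I_j$, which has at most $T/2$ elements. The singular values $s_i$ of $\mathbf K_j$ then satisfy $\sum_is_i^2/(1+s_i^2/T)\le mT/2$. Hence $s_{m+1}\le\sqrt T$.

By the definition of $P_j$ and Weyl's inequality,
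$$\|(I-P_j)\mathbf K_j\|\le s_{m+1}(\mathbf W_j)+\|\mathbf E_j\|\le\sqrt T+2\|\mathbf E_j\|.$$
For any period $t$, the minimizing weights in (3.2) now give
$$|(I-P_j)K_{j,t}|\le\sqrt m+\sqrt{m/T}\,(\sqrt T+2\|\mathbf E_j\|)\le Cm^{b+2}\beta_j.\qquad∎$$

**Proof of Theorem 3.1.** Stack the orders $j\le k$ into vectors $A_t$ and $R_t$. Let
$$G^*=\operatorname{off}\{(\mathbf K+\mathbf A)'(\mathbf K+\mathbf A)\},$$
which does not depend on the sample splitting.

*Step 1: the error in $G^*$.* By Lemma B.1,
$$\max_t|K_t|^2\le CN,\qquad\mathbb E\max_t\langle K_t,A_t\rangle^2\le CTN,$$
$$\mathbb E|J\mathbf K'\mathbf A|^2=\sum_{s,t}\mathbb E\langle K_s-\bar K,A_t\rangle^2\le CT^2\kappa.$$
Since $T\ge cN$, these bounds handle every term of $JG^*J-G$ except the one involving $\operatorname{off}(\mathbf A'\mathbf A)$.

Apply (B.2) to $(1+|X_t-K_{1,t}|^2)^{1/2}$. For every large power of two $p$,
$$\big\|\max_t|X_t-K_{1,t}|\big\|_p\le C\sqrt N+C_pT^{1/p}\le C_p\sqrt N.$$
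Lemma B.1(ii) gives $|A_t|\le C(|X_t-K_{1,t}|+\sqrt N)^k$. Thus $\|\max_t|A_t|\|_4\le CN^{k/2}$, and (B.3) gives $\mathbb E\|\mathbf A\|\le C(N^{k/2}+\sqrt T)$.

Let $S_t=\sum_{s\ne t}\langle A_s,A_t/|A_t|\rangle^2$, with $S_t=0$ if $A_t=0$. Given $A_t$, the summands are independent with bounded fourth moments. Therefore $\|(S_t-CT)_+\|_4\le C\sqrt T$, and so $\|\max_tS_t\|_4\le CT$. By Hölder's inequality, the first term of (B.4), with $U=V=A$, is at most $C\sqrt{TN^k}$. Hence
$$\mathbb E\|\operatorname{off}(\mathbf A'\mathbf A)\|\le C(\sqrt{TN^k}+T).$$
We conclude that $\|JG^*J-G\|=O_p(T\sqrt\kappa+\sqrt{TN^k})$.

*Step 2: the difference between $\hat G$ and $G^*$.* Fix a pair of blocks and condition on its training blocks, on the event of Lemma B.4 for that pair. The pairs $(A_t,R_t)$ in the two remaining blocks are independent. Write $\beta=\beta_{k-1}$.

The third bound in (B.6) gives $|\mathbf K'\mathbf R|\prec T\beta$. The first two bounds and (B.3) give $\mathbb E\|\mathbf R\|\le Cm^b\sqrt T\beta$. For $s\ne t$, conditioning on $R_s$ shows that $\langle R_s,A_t\rangle\prec N^{(k-1)/2}$. Hence (B.4), with $U=R$ and $V=A$, gives
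$$\mathbb E\|\operatorname{off}(\mathbf R'\mathbf A)\|\le Cm^bT\beta.$$
Finally, $\|\operatorname{off}(\mathbf R'\mathbf R)\|\le2\|\mathbf R\|^2$.

Each of the $(k+1)^2$ blocks of $\hat G-G^*$ is a submatrix of
$$\operatorname{off}(\mathbf K'\mathbf R+\mathbf R'\mathbf K+\mathbf A'\mathbf R+\mathbf R'\mathbf A+\mathbf R'\mathbf R)$$
for one such pair. After increasing $b$,
$$\|\hat G-G^*\|=O_p(m^bT\beta^2)=O_p\{m^b(T+N^{k-1})\}.$$
Assumption 3 implies $T+N^{k-1}\le CN^{-\delta/2}(T\sqrt\kappa+\sqrt{TN^k})$. Taking $b\ge1$ and $\varepsilon_0=\delta/(4b)$ completes the proof. ∎

## Appendix C. Proof of Theorem 3.2

*Step 1: condition (3.2).* Its first part is immediate. Under (L), each $(1,f_t')$ is an exact combination of the vectors $(1,f_s')$ in any block, with weights satisfying $|w|^2\le C/T$. The second part follows.

Under (S), we use the standard local polynomial weights. Fix $t$ and a block. Let $\mathcal Q\subset\mathcal F$ be a cube of side $h=N^{-1/(2\gamma)}$ containing $f_t$, and divide it into $\ell^r$ equal subcubes. By rescaling and equivalence of norms, a large fixed $\ell$ has the following property: every polynomial $p$ of degree below $\gamma$ satisfies $|p|\ge\frac12\sup_{\mathcal Q}|p|$ throughout some subcube.

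From the block, select $n_0\asymp Th^r$ periods in each subcube. Over the selected periods, $\sum_sp(f_s)^2\ge n_0\,p(f_t)^2/4$. By duality, there are weights on these periods such that
$$\sum_sw_sp(f_s)=p(f_t)\ \text{ for all such }p,\qquad|w|^2\le4/n_0.$$
The Cauchy–Schwarz inequality gives $\sum_s|w_s|\le C$. By Taylor's theorem, $|K_t-\sum_sw_sK_s|\le C\sqrt\kappa\,h^\gamma\le C$. Also $T|w|^2\le CN^{r/(2\gamma)}=o(m)$. This proves (3.2) for large $N$.

*Step 2: variation along every secant.* Put $\mathbf M=\mathbf KJ/\sqrt{T\kappa}$, so that $|\mathbf M|\le C$. We claim that there is a $c_1>0$ such that
$$|\mathbf M'u|\ge c_1\quad\text{whenever}\quad u=\frac{K(f)-K(\tilde f)}{|K(f)-K(\tilde f)|},\quad f\ne\tilde f. \tag{C.1}$$
Here $|\mathbf M'u|^2$ is the sample variance of $\chi(f_t)$, where $\chi=\langle u,K(\cdot)\rangle/\sqrt\kappa$. Moreover, $|\chi(f)-\chi(\tilde f)|\ge c|f-\tilde f|$, so $|\nabla\chi|\ge c$ at some point.

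Under (L), $\chi$ is affine and the sample covariance matrix of the factors is bounded below. This gives (C.1).

Under (S), the first two derivatives of $\chi$ are bounded. Moving a small fixed distance along a suitable coordinate shows that $\chi$ has oscillation at least $c'>0$ on $\mathcal F$. There are then two subcubes of fixed side on which its values differ by at least $c'/2$. Each contains a fixed fraction of the factor values, which gives (C.1).

*Step 3: the estimator.* Let $S=J\hat GJ/(T\kappa)$, let $s_1$ be its largest eigenvalue, and let $\hat V=(\hat v_1,\dots,\hat v_q)$. Theorem 3.1 gives
$$e:=\|S-\mathbf M'\mathbf M\|=O_p(\eta_{NT}).$$
By (C.1), $c_1^2-e\le s_1\le C+e$. Define
$$H(f)=\frac{\hat V'\mathbf M'\{K(f)-\bar K\}}{s_1\sqrt\kappa}.$$
The vectors $\hat f_t$ are the rows of $\sqrt T\,S\hat V/s_1$, and the vectors $H(f_t)$ are the rows of $\sqrt T\,\mathbf M'\mathbf M\hat V/s_1$. Hence
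$$\frac1T\sum_t|\hat f_t-H(f_t)|^2\le\frac{qe^2}{s_1^2}=O_p(\eta_{NT}^2).$$
The upper Lipschitz bound, the derivative bounds and affinity under (L) are inherited from $K(\cdot)$.

For the lower Lipschitz bound, Weyl's inequality gives
$$\|\mathbf M(I-\hat V\hat V')\|^2\le s_{q+1}(\mathbf M)^2+2e,$$
where $s_{q+1}(\mathbf M)$ is the $(q+1)$-th singular value. Its square is zero under (L) and at most $C/q$ under (S). Thus, for the stated $q$, the right side is below $c_1^2/4$ with probability approaching one. On that event, (C.1) gives $|\hat V'\mathbf M'u|\ge c_1/2$ for all secants $u$ at once. Combining this with $|K(f)-K(\tilde f)|\ge c\sqrt\kappa|f-\tilde f|$ finishes the proof. ∎

## Appendix D. Proofs of Theorems 4.1 and 4.2

### D.1 A Family of Models

Let $n=\lfloor N/k\rfloor$ and form $k$ groups of $n$ series. Any remaining series are independent standard normal. View a tensor $\Gamma\in(\mathbb R^n)^{\otimes k}$ as a multilinear map from $(\mathbb R^n)^{k-1}$ to $\mathbb R^n$. Let $Q_\Gamma$ be the law of the cross section whose groups are
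$$x^{(1)},\dots,x^{(k-1)},\qquad y=\Gamma(x^{(1)},\dots,x^{(k-1)})+\epsilon.$$
All entries of the $x^{(l)}$ are independent uniforms on $[-1,1]$, and $\epsilon\sim\mathcal N(0,I_n)$ is independent of them. Conditioning on $x$ gives
$$\mathrm{KL}(Q_\Gamma\,\|\,Q_{\tilde\Gamma})=\tfrac12\,3^{1-k}|\Gamma-\tilde\Gamma|^2\le|\Gamma-\tilde\Gamma|^2. \tag{D.1}$$

Let $\mathcal A$ be the closed, convex, symmetric set of tensors such that $|\langle\Gamma,v_1\otimes\cdots\otimes v_k\rangle|\le C_kn^{1-k/2}$ for all unit vectors $v_l$. For $\Gamma\in\mathcal A$, the map $x\mapsto\Gamma(x)$ has a bounded Lipschitz constant on the cube, because $|x^{(l)}|\le\sqrt n$. Hence the centered laws $Q_{z\Gamma}$, $|z|\le1$, satisfy the Poincaré inequality with a common constant.

Changing the sign of any one group turns $Q_{z\Gamma}$ into $Q_{-z\Gamma}$. This has two consequences.

First, a set of fewer than $k$ series misses some group. Its law is therefore the same under $z$ and $-z$.

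Second, let $\mathcal K(z)$ be the stacked cumulants of $Q_{z\Gamma}$ up to order $k$. An entry that misses a group is even in $z$. Every other entry has order $k$ and takes one series from each group. Proper subproducts of those series have mean zero, so the entry equals their joint moment, which is $3^{1-k}z$ times an entry of $\Gamma$. Thus
$$\mathcal K(z)=\mathcal K_{\rm even}(z)+z\mathcal K_{\rm odd},\qquad|\mathcal K_{\rm odd}|^2=k!\,9^{1-k}|\Gamma|^2, \tag{D.2}$$
and the two parts have disjoint supports.

By multilinearity of cumulants, $\mathcal K$ is a polynomial in $z$ of degree at most $k$. Lemma B.1 bounds its norm by $C\sqrt N$ on $[-1,1]$. Its derivatives therefore obey the same bound, with a different constant.

Put $\theta=\sqrt{\kappa/N}$ and $\rho=\min\{1,\eta_{NT}\}$. Period $t$ is drawn from $Q_{\theta g_t\Gamma}$, where $\Gamma\in\mathcal A$ and $|\Gamma|^2\ge n/2$. In odd periods, $g_t=\pm\rho$ with unknown signs. The even periods are fixed as follows.

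* **For (S).** Space their $g_t$ evenly over $[-1,1]$ within each block, and put $f_t=g_t$. Equation (D.2) and the derivative bounds verify (S).
* **For (L).** Let their $g_t$ alternate between $1$ and $-1$, and add the known constant $\theta$ to every series in these periods. Put $f_t=(1\{t\text{ even}\},g_t)'$. By (D.2), $K_t$ is exactly affine in $f_t$. The first loading is $\mathcal K_{\rm even}(\theta)-\mathcal K_{\rm even}(\theta\rho)$ plus the mean shift. The second is $\theta\mathcal K_{\rm odd}$. They are orthogonal, and each has squared norm of order $\kappa$. The block condition in (L) holds for every choice of signs.

The known shift can be subtracted, so we ignore it below.

### D.2 The Information in One Period

Draw $a$ from the prior $\pi=\mathcal N(0,n^{1-k}I)$ on tensors, and let $\Gamma(a)$ be its Euclidean projection onto $\mathcal A$. The map $a\mapsto\Gamma(a)$ is odd and 1-Lipschitz, and $\mathbb E|a|^2=n$.

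Take a $1/(2k)$-net of each of the $k$ unit spheres, with at most $(1+4k)^n$ points. A Gaussian union bound shows that $a\in\mathcal A$ with probability approaching one if $C_k$ is large. By Chebyshev's inequality, $|\Gamma(a)|^2\ge n/2$ with probability approaching one as well.

**Lemma D.1.** *Fix an odd $t$ and all values $g_s\in[-1,1]$, $s\ne t$. Let $\mathbb P_\pm$ be the law of the panel, averaged over $a$, when $g_t=\pm\rho$. Then*
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le C\rho^2\min\{\kappa,\ T\kappa^2/N^k\}.$$

*Proof.* Convexity of relative entropy and (D.1) give the bound $4\theta^2\rho^2n\le4\rho^2\kappa$.

For the other bound, symmetry of $\pi$ shows that $Y_t$ has the same marginal law $\bar Q$ under $\mathbb P_+$ and $\mathbb P_-$. Let $\pi_y^\pm$ be the posterior of $a$ given only $Y_t=y$. These two posteriors are reflections of each other.

Given $Y_t=y$, the other periods follow the mixture of $\bigotimes_{s\ne t}Q_{\theta g_s\Gamma(a)}$ over $\pi_y^\pm$. Couple the two posteriors optimally for the quadratic Wasserstein distance $\mathcal W_2$. The chain rule, joint convexity and (D.1) give
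$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le T\theta^2\int\mathcal W_2^2(\pi_y^+,\pi_y^-)\,d\bar Q(y)\le4T\theta^2\int\mathcal W_2^2(\pi_y^+,\pi)\,d\bar Q(y).$$

Talagrand's (1996) inequality states that $\mathcal W_2^2(\nu,\pi)\le2v\,\mathrm{KL}(\nu\|\pi)$ when $\pi=\mathcal N(0,vI)$. The integral $\int\mathrm{KL}(\pi_y^+\|\pi)\,d\bar Q$ is the mutual information between $a$ and $Y_t$, so it is at most
$$\mathbb E\,\mathrm{KL}(Q_{\theta\rho\Gamma(a)}\|Q_0)\le\theta^2\rho^2n.$$
With $v=n^{1-k}$, we obtain
$$\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\le8T\theta^4\rho^2n^{2-k}\le C\rho^2T\kappa^2/N^k.\qquad∎$$

### D.3 Completion of the Proofs

**Proof of Theorem 4.1.** With $\rho=\min\{1,\eta_{NT}\}$, the divergence in Lemma D.1 is bounded by a constant. Give the odd periods independent uniform signs, and arrange them into at least $T/5$ disjoint pairs $(s,t)$. Given an estimator, guess that $g_s=g_t$ exactly when $|\hat f_s-\hat f_t|<c_0\rho$.

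Conditional on all signs other than that of $g_t$, this guess is a test between $\mathbb P_+$ and $\mathbb P_-$. The two error probabilities of any such test sum to at least $\frac12\exp\{-\mathrm{KL}(\mathbb P_+\|\mathbb P_-)\}$ (Tsybakov, 2009, Lemma 2.6). So each guess is wrong with probability at least some $c_2>0$. The fraction of wrong guesses is therefore at least $c_2/2$ with probability at least $c_2/2$.

For any admissible $H$, the distance $|H(f_s)-H(f_t)|$ is zero if the signs agree and at least $2c_0\rho$ otherwise. A wrong guess thus implies
$$|\hat f_s-H(f_s)|^2+|\hat f_t-H(f_t)|^2\ge c_0^2\rho^2/2,$$
simultaneously for all admissible $H$. Hence $\mathcal L\ge c_2c_0^2\rho^2/20$ with probability at least $c_2/2$ under the prior.

Discard the prior mass on $|\Gamma|^2<n/2$, which is $o(1)$. Some remaining choice of $\Gamma$ and signs gives this event probability at least $c_2/4$. By Section D.1, that model satisfies the assumptions. ∎

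**Proof of Theorem 4.2.** Use the same family with $\theta=\rho=1$, no mean shift, alternating signs in the even periods, and $f_t=g_t$. Equation (D.2) gives (L) with $r=1$ and $\kappa=N$. Part (i) is the first consequence of the sign symmetry in Section D.1.

For (ii), the statistic $3^{k-1}\langle y,\Gamma(x)\rangle/|\Gamma|^2$ has mean $g_t$. On the support, the gradient of $\langle y,\Gamma(x)\rangle$ has norm at most $C(|y|+\sqrt n)$. The Poincaré inequality and $|\Gamma|^2\ge n/2$ then give variance $O(1/N)$.

For (iii), the proof of Lemma D.1 applies with $\rho=1$ and bounds the divergence by $CT/N^{k-2}\le C$. The testing argument above applies unchanged. ∎
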